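# Wireless Distributed Learning: A High-Resolution Min-Cut Law for Hybrid Split and Federated Computation of Smooth Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hybrid split and federated learning (HSFL) saves traffic by choosing, for each user, between exchanging parameters and exchanging activations. We ask whether arbitrary coding, interaction and randomness could do much better. We consider noiseless point-to-point links, any allocation of the input coordinates to the nodes, and the leading term of the bit count as the error tends to zero. We define a cut value on the computation graph and give a generalized HSFL algorithm that attains it on all links of a tree network simultaneously. For inference, this algorithm is exactly optimal on every feedforward graph with generic, untied, public weights and a non-affine analytic activation. For one training step with the cross-entropy loss, it is optimal within an absolute constant, even if only the value of the loss is required. The training result covers convolutional, recurrent and skip-connected models with sigmoid, tanh, softplus, SiLU or GELU activation, provided all linear maps are trainable and every non-input layer has at least four channels. The constant does not depend on depth, width, kernel size or dataset size. On an arbitrary topology with $N$ users, both results hold with a further factor $O(\log(N+1))$.

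**Index Terms**—Federated learning (FL), split learning (SL), split inference, communication complexity, minimum cut, weight sharing.

## I. INTRODUCTION

In a network of unmanned aerial vehicles, the data are collected by the users (UEs), while the model is maintained at a base station (BS). A UE may hold complete samples or only one view of each sample, and it may reach the BS directly or through relays. Evaluating or training the model therefore requires communication, which is often the scarcest resource.

FL [2] exchanges parameters and their gradients. SL [3] exchanges activations at a cut layer, and splitfed learning [4] does so for many UEs in parallel. Singh *et al.* [5] showed that the cheaper option depends on the sizes of the model and the dataset. Liu, Deng and Mahmoodi [1] then proposed HSFL, in which some UEs use federated training and the others use split training, and they reported savings on convolutional models. Later work analyzes convergence [6], finds the best partition of a computation graph by a minimum cut [7], and places sub-models in multi-hop networks [8].

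These studies optimize within a given family of protocols. They leave open whether that family is the right one. Converse results for distributed optimization, such as [9], concern specially constructed convex objectives and do not give the cost of a prescribed architecture. Abelson [10] bounded the number of smooth real-valued messages by the rank of a mixed Hessian; see also [11]. That bound does not apply to digital protocols, and it leaves the rank to be computed. Related ranks have been estimated for gradient inversion [12] and determined for the memory capacity of two-layer networks [13]. We know of no published converse that covers general architectures, weight sharing and general topologies.

This paper proves such a converse at high resolution, for the smooth models specified in Section IV. It makes three contributions.

1) We define a cut value $C(U)$ for every set $U$ of UEs. On any tree, one generalized HSFL algorithm attains the cut values of all links at once (Theorem 1).

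2) For inference with generic untied weights, every protocol with error $\epsilon$ sends at least $C(U)\log(1/\epsilon)-O(1)$ bits between $U$ and the other nodes (Theorem 2). This determines the optimal leading term on every link of a tree.

3) For training with shared weights, the same bound holds up to an absolute constant (Theorem 3). It applies already to the loss, or to a single gradient coordinate. Both bounds yield logarithmic optimality on arbitrary topologies (Corollary 1).

The proofs use several earlier ideas. The combinatorial core of Theorem 2 is trek separation [14] with the edges reversed. Measuring cuts by matrix rank follows deterministic relay networks [15], and combining cut bounds through metric embeddings follows [16]. The main obstacle is weight sharing, since it allows the contributions of different paths to cancel. We control the cancellation by showing that a symbolic matrix with no symbol repeated in a row or column has rank at least half of its matching number.

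Section II describes the model. Sections III and IV present the algorithm and the converse. Section V gives two examples, and Section VI concludes. The proofs are in the appendices.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Communication Model

The BS is node $0$ and the UEs are nodes $1,\dots,N$ of a connected graph. Each link is a noiseless two-way channel. A node acts according to an arbitrary measurable function of its data, shared randomness and the bits it has received.

Timing carries no information. Nodes wait for the bits they expect, and the bits already exchanged on a link determine who speaks next on it and whether the exchange is over.

Let $B_e$ be the maximum number of bits on link $e$, counting both directions. For a set $U$ of UEs, let $B(U)$ be the sum of $B_e$ over the links leaving $U$. We write $\log$ for the binary logarithm.

### B. Learning Model

A *computation graph* is an acyclic system of variables. Node $i$ has a *source* $o_i$, which represents its private memory. Every other variable $v$ has a dimension $|v|$ and is a smooth function of a sum of $\mathbb R^{|v|}$-valued *terms*. Each term is a smooth function of one or two earlier variables, called its *factors*. We write $u\to v$ if $u$ is a factor of a term of $v$. A *leaf* held by node $i$ has one term, which reads it from $o_i$. Some variables are *outputs*, and the BS must learn them.

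*1) Inference:* The leaves are scalar inputs $a_u$, allocated to the nodes arbitrarily. The neurons of an arbitrary acyclic graph compute

$$a_v=\sigma(z_v),\qquad z_v=b_v+\sum_{u\to v}w_{uv}a_u. \tag{1}$$

All nodes know the weights and biases, so every term has one factor. A set $O$ of neurons forms the outputs.

*2) Training:* The model has layers $0,\dots,L$. Layer $l$ consists of *sites*, such as pairs of a sample and a position, and each site carries $k_l$ channels. Every scalar input is a site of layer $0$, so $k_0=1$, and the inputs are again allocated arbitrarily.

The BS holds the remaining leaves: a bias $b_l\in\mathbb R^{k_l}$ for each $l\ge1$, and a collection of matrices $\Theta$, each with a fixed source layer and target layer. The architecture is a set $\mathcal T$ of triples $(\Theta,u,v)$, acyclic on the sites. A site $v$ of layer $l\ge1$ computes

$$z_v=b_l+\sum_{(\Theta,u,v)\in\mathcal T}\Theta a_u. \tag{2}$$

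Its value is $a_v=\sigma(z_v)$ if $l<L$ and $a_v=z_v$ if $l=L$. The term $\Theta a_u$ has the two factors $\Theta$ and $u$. The sites of layer $L$ feed only the output, which is the cross-entropy loss

$$F=\sum_{v\text{ in layer }L}\Big(\ln\sum_{c=1}^{k_L}e^{z_{v,c}}-z_{v,y_v}\Big). \tag{3}$$

The labels $y_v$ are fixed and known to all nodes. Distributing them takes a number of bits that does not depend on the accuracy.

### C. Problem Formulation

Fix a nonempty bounded open set $\Omega$ of leaf values. It may be an arbitrarily small neighborhood of any dataset and parameter vector. An *$\epsilon$-protocol* for a quantity lets the BS output it with error at most $\epsilon$ in every coordinate, with probability at least $2/3$, at every point of $\Omega$.

We seek the smallest coefficients of $\log(1/\epsilon)$ in the loads $B_e$ as $\epsilon\to0$. Terms written $O(1)$ may depend on the model, the topology and $\Omega$, but not on $\epsilon$ or the protocol.

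## III. A GENERALIZED HSFL ALGORITHM

### A. Splits and the Cut Value

Two variables *conflict* if they are equal, if they are the two factors of a term, or if one is an output and the other is $o_0$. For a set $\mathcal S$ of variables, let $|\mathcal S|$ be its total dimension, with sources counting zero, and let

$$\partial\mathcal S=\{v\notin\mathcal S:\ u\to v\text{ for some }u\in\mathcal S\}.$$

A *split* for a set $U$ of nodes is a pair $(\mathcal A,\mathcal B)$ of sets of variables with two properties:

- $o_i\in\mathcal A$ for $i\in U$, and $o_i\in\mathcal B$ for $i\notin U$;
- no element of $\mathcal A$ conflicts with an element of $\mathcal B$.

The variables of $\mathcal A$ are kept inside $U$, those of $\mathcal B$ are kept outside, and the rest are available on both sides. The *cut value* is

$$C(U)=\min_{(\mathcal A,\mathcal B)}\big(|\partial\mathcal A|+|\partial\mathcal B|\big). \tag{4}$$

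Exchanging the two sets gives $C(U)=C(U^c)$.

The familiar schemes are splits. In centralized learning, $\mathcal A$ contains only sources. In FL, it contains all the sites of the UE's samples. In SL, it contains those below the cut layer. Formula (4) also permits cuts that do not follow a layer, and computations that are repeated on both sides.

Write $(\mathcal A,\mathcal B)\preceq(\mathcal A',\mathcal B')$ if $\mathcal A\subseteq\mathcal A'$ and $\mathcal B\supseteq\mathcal B'$.

**Lemma 1.** *Every $U$ has a least optimal split with respect to $\preceq$. This split lies below every optimal split for every $U'\supseteq U$.*

*Proof.* See Appendix A. ∎

The cut value can be computed by maximum flow. In the indicators of $v\in\mathcal A$, $v\in\mathcal A\cup\partial\mathcal A$, $v\notin\mathcal B$ and $v\notin\mathcal B\cup\partial\mathcal B$, the cost is linear and the constraints are implications. Thus (4) is a closure problem [17].

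### B. The Algorithm on a Tree

Let the communication graph be a tree, such as the single cell of [1]. Deleting a link $e$ leaves two *sides*, and $U_e$ denotes the side without the BS. If $(\mathcal A,\mathcal B)$ is the least optimal split for $U_e$, put $\mathcal P(U_e)=\mathcal A$ and $\mathcal P(U_e^c)=\mathcal B$.

A term is *private* to a side $U$ if it has a factor in $\mathcal P(U)$. The *branches* of a node are the components left when that node is deleted. A node is *responsible* for $v$ if $v\notin\mathcal P(U)$ for each of its branches $U$.

**Algorithm 1** Generalized HSFL

1. Take the non-source variables $v$ in topological order, and perform steps 2 and 3 for each.
2. For each side $U$ with $v\in\partial\mathcal P(U)$, smaller sides first, send out of $U$ the sum of the terms of $v$ that are private to $U$.
3. Each node responsible for $v$ adds the sums it received to the terms that are private to none of its branches, and computes $v$.
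4. If the gradient is required, differentiate the entire execution in reverse mode.

**Theorem 1.** *On a tree, steps 1–3 deliver the outputs to the BS using exactly $C(U_e)$ real numbers on each link $e$. For training, step 4 delivers the gradient of $F$ with respect to the parameters using another $C(U_e)$. Quantization gives $\epsilon$-protocols with*

$$B_e\le C(U_e)\log(1/\epsilon)+O(1)\quad\text{for all }e \tag{5}$$

*for the outputs, and with twice this leading term for the gradient.*

*Proof.* See Appendix A. ∎

## IV. OPTIMALITY ANALYSIS

### A. Preliminaries

Fix a set $U$ of UEs. Let $x$ collect the leaves held in $U$ and $y$ the other leaves. The *mixed Hessian* of a scalar function $H$ is $\partial^2H/\partial x\,\partial y$. The following lemma extends Abelson's bound to randomized digital protocols.

**Lemma 2.** *If $H$ is smooth and its mixed Hessian has rank $\rho$ at some point of $\Omega$, then every $\epsilon$-protocol for $H$ has $B(U)\ge\rho\log(1/\epsilon)-O(1)$.*

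*Proof.* See Appendix B. ∎

### B. Assumptions

The first assumption concerns inference, and the other two concern training.

**Assumption 1.** The activation is real analytic on $\mathbb R$ and not affine. Every edge has its own weight. Every neuron has its own bias and a path, possibly empty, to an output.

**Assumption 2.** Any two entries of a triple in $\mathcal T$ determine the third. Every non-input site is the target of a triple and has a path, possibly empty, to layer $L$. Moreover, $k_l\ge4$ for all $l\ge1$.

The condition on triples holds for dense layers, recurrent layers and trainable shortcuts. It also holds for convolutions with any kernel size, stride, dilation and zero padding, with one matrix $\Theta$ for each kernel offset.

**Assumption 3.** The activation is real analytic on $\mathbb R$, and there are real numbers $\alpha_j\ne0,\beta_j,\gamma_j,\kappa_j$ such that

$$\frac{\sigma(\beta_jz+\gamma_j)-\kappa_j}{\alpha_j}\longrightarrow e^z\quad\text{in }C^2\text{ on compact sets.} \tag{6}$$

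For sigmoid and softplus, take $(\alpha_j,\beta_j,\gamma_j,\kappa_j)=(e^{-j},1,-j,0)$. For tanh, take $(2e^{-j},1/2,-j/2,-1)$. For SiLU, take $(-je^{-j},1,-j,0)$. For GELU, take $(-e^{-j^2/2}/\sqrt{2\pi},1/j,-j,0)$.

### C. Converse Results

**Theorem 2.** *Let Assumption 1 hold. For Lebesgue-almost all weights and biases, every $\Omega$ and every set $U$ of UEs, each $\epsilon$-protocol for inference satisfies*

$$B(U)\ge C(U)\log(1/\epsilon)-O(1). \tag{7}$$

*Proof.* See Appendix C. ∎

**Theorem 3.** *Let Assumptions 2 and 3 hold. For all labels, every $\Omega$ and every set $U$ of UEs, each $\epsilon$-protocol for the loss $F$ satisfies*

$$B(U)\ge\frac{C(U)}{842}\log(1/\epsilon)-O(1). \tag{8}$$

*For the derivative of $F$ with respect to any one entry of $b_L$, and hence for the full gradient, (8) holds with $421$ in place of $842$.*

*Proof.* See Appendix D. ∎

The constants have not been optimized. The bound does not come from the size of the answer, which is a single number. By Theorem 1, obtaining that number on a tree is as expensive, up to a constant, as obtaining the whole gradient.

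**Corollary 1.** *Under the hypotheses of Theorem 2 or Theorem 3, the following hold for the coefficient of $\log(1/\epsilon)$.*

1) *On a tree, Algorithm 1 is optimal on all links simultaneously. It is exactly optimal for inference, and optimal within a factor $842$ for the loss and for the gradient.*

2) *On any connected graph with link prices $c_e>0$, Algorithm 1 on a suitable overlay tree minimizes $\sum_ec_eB_e$ within a factor $O(\log(N+1))$, with an absolute implied constant.*

*Proof.* The first part follows from Theorems 1–3.

For the second, let $d$ be the shortest-path metric of the prices. Give each edge $f$ of a tree $T$ on the nodes the length $\ell_f$ equal to the $d$-distance of its ends. By [26], [27], there is a random such tree with $\mathbb E\,d_T(i,j)\le O(\log(N+1))\,d(i,j)$ for all $i,j$. Routing the edges of $T$ along shortest paths, Algorithm 1 has leading coefficient at most $2\sum_f\ell_fC(U_f)$. Any protocol satisfies

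$$\mathbb E\sum_f\ell_fB(U_f)=\sum_{e=ij}B_e\,\mathbb E\,d_T(i,j)\le O(\log(N+1))\sum_ec_eB_e.$$

Apply (7) or (8) to each $U_f$, and choose the tree that minimizes $\sum_f\ell_fC(U_f)$. ∎

## V. EXAMPLES AND NUMERICAL RESULTS

### A. Imbalanced Datasets in One Cell

Let a UE hold $n$ complete samples of dimension $d$ for a fully connected chain network. Let $P_c$ count the parameters of layers $1,\dots,c$. Then

$$C=\min\Big\{nd,\ \min_{1\le c\le L}(P_c-k_c+nk_c),\ P_L+1\Big\}. \tag{9}$$

To see this, note that the least optimal split is unique, so it treats all the UE's samples and input coordinates alike. Let $c$ be the first layer outside $\mathcal A$. If $c=0$, the inputs cost $nd$. Otherwise layer $c$ costs $nk_c$, all weights up to layer $c$ lie in $\partial\mathcal B$, and each earlier bias costs at least its dimension. If there is no such layer, the parameters and the loss cost at least $P_L+1$. Centralized learning, SL and FL attain these three values.

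For the widths $784,32,1024,1024,10$, formula (9) selects raw data for $n\le33$, a split at the first layer for $34\le n\le34177$, and FL for larger $n$. Under Assumption 3, letting each UE choose its own mode and cut is therefore order-optimal among all protocols. This supports the design principle of [1].

### B. Multi-View Inference Through a Relay

Consider one fully connected hidden layer of width $m$ and one output. Let $U$ hold $a\ge1$ inputs and the other nodes hold $b$. If both $\mathcal A$ and $\mathcal B$ contain an input, every hidden neuron lies in a boundary. If $\mathcal A$ contains none, the cost is at least $a$. If $\mathcal B$ contains none, it is at least $b+1$. Each of these costs is attainable, so $C(U)=\min\{m,a,b+1\}$.

Suppose a UE with $784$ pixels reaches the BS through a relay with $10$ sensor readings, and $m=256$. The exact optimal coefficients are $11$ on the first hop and $1$ on the second. The relay sends its readings away from the BS, and the remote UE evaluates the hidden layer.

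## VI. CONCLUSION

For the smooth models considered here, the high-resolution cost of distributed computation is governed by a minimum cut of the computation graph. On trees, generalized HSFL is exactly optimal for generic untied inference and order-optimal for a training step. On other topologies it loses at most a further logarithmic factor.

The results concern one evaluation or gradient step over point-to-point links, and the $O(1)$ terms are not quantified. They do not cover ReLU, pooling, identity shortcuts, normalization or attention. Bounds at low precision, and the best constant for training, remain open.

## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* Let $(\mathcal A,\mathcal B)$ and $(\mathcal A',\mathcal B')$ be optimal for $U\subseteq U'$. Then $(\mathcal A\cap\mathcal A',\mathcal B\cup\mathcal B')$ is a split for $U$, and $(\mathcal A\cup\mathcal A',\mathcal B\cap\mathcal B')$ is a split for $U'$.

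The function $|\partial\mathcal S|=|\mathcal S\cup\partial\mathcal S|-|\mathcal S|$ is a coverage function minus a modular function, so it is submodular. The two new splits thus cost at most $C(U)+C(U')$ together, and both are optimal. Taking $U'=U$ shows that a least optimal split exists. Taking $(\mathcal A,\mathcal B)$ to be that split proves the second claim. ∎

*Proof of Theorem 1.* We first show that

$$\mathcal P(U)\subseteq\mathcal P(U')\quad\text{for sides }U\subseteq U'. \tag{10}$$

If neither side contains the BS, this is Lemma 1. If both do, apply Lemma 1 to their complements. If only $U'$ does, apply Lemma 1 to the optimal split $(\mathcal P(U'),\mathcal P(U'^c))$.

No term is private to two disjoint sides $U$ and $U'$. Indeed, $\mathcal P(U)\subseteq\mathcal P(U'^c)$ by (10), and the latter set has no conflict with $\mathcal P(U')$.

We now show by induction that every node obtains the variables for which it is responsible. Only node $i$ is responsible for $o_i$, which starts the induction. Let $v\in\partial\mathcal P(U)$, and let $i\in U$ be the end of the link leaving $U$. A term of $v$ private to $U$ falls into one of two cases.

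- It is private to no branch of $i$. Then $i$ knows its factors.
- It is private to exactly one branch $U'$, and $U'\subset U$. Then $v\in\partial\mathcal P(U')$ by (10), so $i$ has received the sum of the terms private to $U'$. All those terms are private to $U$.

Hence $i$ can perform step 2. The same decomposition justifies step 3. The BS is responsible for the outputs, since they conflict with $o_0$. Link $e$ carries $|\partial\mathcal P(U_e)|+|\partial\mathcal P(U_e^c)|=C(U_e)$ numbers.

The execution is a composition of local smooth operations and copies across links. Reverse-mode differentiation sends one adjoint back for each number copied, and it produces the derivative with respect to each leaf at the node holding that leaf.

Finally, all values are bounded over $\Omega$, and all operations are locally Lipschitz. Rounding each transmitted number to a grid whose step is a small constant times $\epsilon$ gives (5). ∎

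## APPENDIX B: FOUR LEMMAS ON RANK

*Proof of Lemma 2.* We use the discrepancy method [19] with an oscillatory-integral estimate. Assume $\rho\ge1$. Freeze coordinates so that $x,y\in\mathbb R^\rho$ and the mixed Hessian is nonsingular on a box $Z$ in the corresponding slice of $\Omega$. Let $\psi$ be a smooth probability density with compact support in $Z$. Hörmander's theorem [18] gives a constant $K$ such that

$$\Big|\iint e^{i\lambda H}\psi\,f(x)g(y)\,dx\,dy\Big|\le K\lambda^{-\rho/2}\|f\|_2\|g\|_2 \tag{11}$$

for all $\lambda\ge1$ and $f,g\in L^2$.

Fix the shared randomness so that the output $\hat H$ is $\epsilon$-accurate with $\psi$-probability at least $2/3$. For $\lambda=1/(2\epsilon)$,

$$\operatorname{Re}\iint e^{i\lambda(H-\hat H)}\psi\ \ge\ \tfrac23\cos\tfrac12-\tfrac13\ >\ \tfrac14.$$

The transcripts on the links leaving $U$ partition $Z$ into at most $2^{B(U)}$ product sets $X_\tau\times Y_\tau$. On each of them, $\hat H$ depends only on $y$. Apply (11) with $f=1_{X_\tau}$ and $g=e^{-i\lambda\hat H}1_{Y_\tau}$, and then Cauchy–Schwarz:

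$$\tfrac14\le K\lambda^{-\rho/2}\sum_\tau\sqrt{\operatorname{vol}(X_\tau\times Y_\tau)}\le K\lambda^{-\rho/2}\sqrt{2^{B(U)}\operatorname{vol}Z}.$$

Taking logarithms proves the lemma. ∎

The next statement is a known form of matroid intersection [20], [21]. We include its short proof.

**Lemma 3.** *Let a matrix $M$ and vectors $p_v,q_v$, $v\in V$, be defined over a field, and let the $t_v$ be indeterminates. For some $Q\subseteq V$,*

$$\operatorname{rank}\Big(M+\sum_vt_vp_vq_v^T\Big)=\operatorname{rank}\begin{pmatrix}M&(p_v)_{v\in Q}\\(q_v^T)_{v\notin Q}&0\end{pmatrix}.$$

*If $M=0$, this rank is $\dim\operatorname{span}\{p_v:v\in Q\}+\dim\operatorname{span}\{q_v:v\notin Q\}$.*

*Proof.* The rank of $M+tpq^T$ is $\operatorname{rank}M+1$ if $p$ is outside the column space and $q^T$ is outside the row space. Otherwise it is $\operatorname{rank}M$. It therefore equals the rank obtained by appending either the column $p$ or the row $q^T$, whichever is smaller. Eliminate the indeterminates one at a time, working over the field generated by the others. ∎

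**Lemma 4.** *Let every entry of a matrix be zero or an indeterminate, with no indeterminate repeated in a row or a column. If its rank over the real rational functions is $r$, then its nonzero entries can be covered by at most $2r$ rows and columns.*

*Proof.* By König's theorem, it suffices to prove $n\le2r$ for an $n\times n$ matrix $\sum_k\xi_kA_k$ of this kind whose nonzero entries contain a perfect matching. Suppose that $n>2r$.

*Step 1: a kernel over any division algebra.* This is the standard comparison of commutative and noncommutative rank [22]. Take a real specialization $A^\circ$ of rank $r$, and real bases in which $A^\circ=\operatorname{diag}(I_r,0)$. In these bases the lower right block of every $A_k$ is zero, since otherwise an $(r+1)$-minor of $A^\circ+tA_k$ would have a nonzero linear term.

Let $\mathbb D$ be a division algebra over $\mathbb R$, and let $g_k\in\mathbb D$. On vectors supported in the last $n-r$ coordinates, the matrix $G=\sum_kg_kA_k$ imposes only $r<n-r$ equations. So $G$ has a nonzero kernel vector. We now return to the original bases.

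*Step 2: choice of the algebra.* Let the $g_k$ be free generators of a free group. A free group has a total order invariant under left and right multiplication. For such an ordered group, the formal real series with well-ordered support form a division algebra $\mathbb D$, by the Mal'cev–Neumann theorem. Both facts are in [24, §§6, 14].

*Step 3: rescaling.* We multiply rows of $G$ on the left, and columns on the right, by group elements. Call an entry *tight* if it equals the identity $1$. We claim that all nonzero entries can be made $\ge1$, with a perfect matching of tight entries. The procedure is the Hungarian method.

First multiply each row by the inverse of its least nonzero entry. Take a maximum tight matching, and suppose that it misses a row. Let $I$ and $J$ be the rows and columns reachable from that row by tight alternating paths. Then $|I|=|J|+1$, and $I\times J^c$ has no tight entry. Since a perfect matching of nonzero entries exists, $I\times J^c$ has a nonzero entry. Let $g>1$ be the least one.

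Multiply the rows in $I$ by $g^{-1}$ and the columns in $J$ by $g$. Entries in $I\times J$ are conjugated, which preserves their comparison with $1$. Entries in $I^c\times J$ increase. Entries in $I\times J^c$ remain $\ge1$, and one becomes tight. The matching stays tight, and either it can be enlarged or $J$ grows. Repeating this proves the claim.

*Step 4: the tight entries form a forest.* Along a cycle in the bipartite graph of nonzero entries, form the product

$$G_{i_1j_1}G_{i_2j_1}^{-1}G_{i_2j_2}\cdots G_{i_1j_l}^{-1}.$$

Rescaling only conjugates this product. Before rescaling, consecutive letters are different generators, because they share a row or a column. The word is thus reduced and differs from $1$, as in Stallings' treatment of graph immersions [23]. Hence no cycle is tight.

A forest has at most one perfect matching, so the $0/1$ matrix $G_0$ of tight entries has determinant $\pm1$. By Step 1, the rescaled $G$ has a kernel vector $\eta\ne0$. Let $g$ be the least group element occurring in $\eta$, and let $c\ne0$ be its real coefficient vector. The coefficient of $g$ in $G\eta$ is $G_0c\ne0$, a contradiction. ∎

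**Lemma 5.** *Consider an acyclic graph on $I\sqcup V\sqcup J$ with no parallel edges, no edges entering $I$, and no edges leaving $J$. Label the edges by indeterminates so that edges with a common tail or a common head have different labels. Give each $v\in V$ a new indeterminate $s_v$. Let $T_{ji}$ be the sum, over paths from $i\in I$ to $j\in J$, of the product of the labels and the $s_v$ along the path. Then some set of at most $2\operatorname{rank}T$ vertices meets every path from $I$ to $J$.*

*Proof.* Let $Y$ be the labeled adjacency matrix, with rows indexed by heads in $J\cup V$ and columns by tails in $I\cup V$. Subtract $1/s_v$ from each entry $(v,v)$. The Schur complement of the $V\times V$ block is $T$, so the resulting matrix has rank $|V|+\operatorname{rank}T$.

By Lemma 3 with unit vectors, this rank also equals $|V|+\operatorname{rank}Y[J\cup(V\setminus Q),\,I\cup Q]$ for some $Q\subseteq V$. By Lemma 4, at most $2\operatorname{rank}T$ vertices cover all edges from $I\cup Q$ to $J\cup(V\setminus Q)$. Every path from $I$ to $J$ uses such an edge. ∎

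## APPENDIX C: PROOF OF THEOREM 2

Give the BS auxiliary variables $\eta_v$, $v\in O$, and put $H=\sum_{v\in O}\eta_va_v$. For bounded $\eta$, an inference protocol computes $H$ with error $O(\epsilon)$.

It suffices to find one choice of weights, biases, inputs and $\eta$ at which the mixed Hessian has rank at least $C(U)$. A corresponding minor is then a nonzero analytic function. For almost all weights and biases it remains nonzero as a function of the inputs and $\eta$. It is therefore nonzero at some point with inputs in $\Omega$, and Lemma 2 applies. There are only finitely many sets $U$.

Choose algebraically independent positive numbers $\omega_{uv}$, and consider the linear network $\zeta_v=\sum_{u\to v}\omega_{uv}\zeta_u$ with the same inputs. Let $p_v$ and $q_v$ be the gradients of $\zeta_v$ with respect to the inputs inside and outside $U$. Let $e_v>0$ be the total derivative of $\sum_{o\in O}\zeta_o$ with respect to $\zeta_v$.

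Pick $z^\circ$ such that $s=\sigma'(z^\circ)$ and $h=\sigma''(z^\circ)$ are both nonzero. For nonzero numbers $\lambda_v$, set

$$w_{uv}=\begin{cases}\lambda_v\omega_{uv},&u\text{ an input},\\ \lambda_v\omega_{uv}/(\lambda_us),&u\text{ a neuron},\end{cases}\qquad \eta_v=\frac1{\lambda_vs}.$$

Choose the biases so that every $z_v$ equals $z^\circ$ at the zero input. At that point $\nabla z_v=\lambda_v\nabla\zeta_v$, and the total derivative of $H$ with respect to $a_v$ is $e_v/(\lambda_vs)$. By the second-order chain rule, the mixed Hessian is

$$\sum_v\frac hs\,e_v\lambda_v\,p_vq_v^T+\sum_{v\in O}s\lambda_v\,p_v\mathbf 1_{\eta_v}^T,$$

where $\mathbf 1_{\eta_v}$ is a unit vector. The columns indexed by $\eta$ can be rescaled freely without changing the rank. So for generic $\lambda$ all the scalar coefficients can be treated as indeterminates.

Apply Lemma 3. Each term of the second sum either contributes $p_v$ to the first span or adds one to the dimension of the second. Hence, for some set $Q$ of neurons, the rank is at least

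$$\dim\operatorname{span}\{p_v:v\in Q\cup O\}+\dim\operatorname{span}\{q_v:v\notin Q\}. \tag{12}$$

The first dimension is at least the maximum number of vertex-disjoint paths from the inputs in $U$ to $Q\cup O$. This follows by specializing $\omega$ to $1$ on such paths and to $0$ elsewhere. By Menger's theorem, a set $S_1$ no larger than this dimension meets all paths from those inputs to $Q\cup O$. Likewise, a set $S_2$ no larger than the second dimension meets all paths from the other inputs to the neurons outside $Q$.

Let $\mathcal A$ be the set reachable from the sources in $U$ while avoiding $S_1$. Let $\mathcal B$ be the set reachable from the other sources while avoiding $S_2$. The neurons of $\mathcal A$ lie outside $Q\cup O$, and those of $\mathcal B$ lie in $Q$. Thus $(\mathcal A,\mathcal B)$ is a split, with $\partial\mathcal A\subseteq S_1$ and $\partial\mathcal B\subseteq S_2$. It follows that (12) is at least $C(U)$. ∎

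## APPENDIX D: PROOF OF THEOREM 3

Write $\rho(H)$ for the maximum rank of the mixed Hessian of $H$ over all leaf values. If $H$ is analytic, this maximum is attained in every $\Omega$.

With shared weights we cannot tune each neuron separately as in Appendix C. We recover that freedom through a *reduced network*. It has the same sites and triples, no biases, and $m_l=\lfloor(k_l-1)/3\rfloor\ge1$ channels in each layer $l\ge1$, with $m_0=1$. All its non-input layers use the activation

$$\varphi(\zeta)=\sum_{i=1}^3e^{\lambda_i\zeta},\qquad(\lambda_1,\lambda_2,\lambda_3)=(1,\sqrt2,\sqrt3).$$

Let $F_0$ be the sum of all activations in its last layer, and put $\rho_0=\rho(F_0)$.

**Lemma 6.** *We have $\rho_0\le2\rho(F)$, and $\rho_0\le\rho(\partial F/\partial b)$ for every entry $b$ of $b_L$.*

*Proof.* Two operations cannot increase $\rho$. One is substituting affine functions of new parameters for the parameters at the BS. The other is taking a $C^2$ limit on compact sets.

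Fix $j$ in (6). In each hidden layer of the original network, index $3m_l$ channels by pairs $(c,i)$. Make one further channel a nonzero constant, and leave the rest unused. For a hidden site $u$, put

$$\hat a_{u,c}=\sum_{i=1}^3\frac{a_{u,(c,i)}-\kappa_j}{\alpha_j}.$$

Because of the constant channel, $\hat a_u$ is a linear function of $a_u$. For an input, put $\hat a_u=a_u$.

Given reduced matrices $\Theta'$, let $\zeta_v=\sum\Theta'\hat a_u$, summed over the triples entering $v$. Fix $\tau>0$. We can choose the original parameters as affine functions of the $\Theta'$ so that:

- hidden channel $(c,i)$ has pre-activation $\beta_j\lambda_i\zeta_{v,c}+\gamma_j$;
- logit $(c,i)$ equals $\lambda_i\zeta_{v,c}+\ln\tau$;
- the other $r=k_L-3m_L\ge1$ logits, including the one with bias $b$, are zero.

As $j\to\infty$, the $\zeta_v$ converge in $C^2$ to the pre-activations of the reduced network. Put $\Phi_v=\sum_c\varphi(\zeta_{v,c})$ for $v$ in layer $L$. Up to additive constants, $F$ and $\partial F/\partial b$ converge to

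$$\sum_v\ln(r+\tau\Phi_v)-R\qquad\text{and}\qquad\sum_v\frac1{r+\tau\Phi_v},$$

where $R$ does not depend on $\tau$. Letting $\tau\to0$ gives $\rho(R)\le\rho(F)$. The sum of logarithms therefore has mixed rank at most $2\rho(F)$.

In each of the two sums, subtract the value at $\tau=0$, divide by $\tau$, and let $\tau\to0$. The limit is a nonzero multiple of $F_0=\sum_v\Phi_v$. ∎

From now on, regard the reduced network as a computation graph of scalars with no outputs. Its variables are the sources, inputs, parameters $\theta$ and neurons $v$, and

$$\zeta_v=\sum_{(\theta,u,v)}\theta a_u.$$

Any two entries of a scalar triple again determine the third. Put $a_v=\varphi(\zeta_v)$, $s_v=\varphi'(\zeta_v)$ and $h_v=\varphi''(\zeta_v)$.

**Lemma 7.** *As functions of the leaves, the leaves and all the $a_v,s_v,h_v$ are algebraically independent over $\mathbb R$.*

*Proof.* We use Ax's theorem [25, Theorem 3]. Let $f_1,\dots,f_n$ be analytic on $\mathbb R^d$ and linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree over $\mathbb R$ at least $n$ plus the generic rank of the Jacobian of $f$.

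Let there be $d$ leaves, and order the neurons topologically. Suppose that the leaves and the functions $e^{\lambda_i\zeta_v}$ of the first $t-1$ neurons are algebraically independent. Then so are the leaves and the first $t-1$ activations.

The first $t$ pre-activations are homogeneous quadratics in these quantities. Their sets of monomials are nonempty and pairwise disjoint, because $(\theta,u)$ determines $v$. Since the $\lambda_i$ are independent over $\mathbb Q$, the $d$ leaves and the $3t$ functions $\lambda_i\zeta_v$ satisfy the hypothesis of Ax's theorem, with Jacobian rank $d$.

The resulting field has transcendence degree at least $2d+3t$. It is generated by the leaves, their exponentials and the $3t$ functions $e^{\lambda_i\zeta_v}$. These generators are therefore independent, which completes the induction. Finally, $(a_v,s_v,h_v)$ is obtained from $(e^{\lambda_i\zeta_v})_i$ by an invertible Vandermonde matrix. ∎

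**Lemma 8.** *The scalar reduced network has a split for $U$ of cost at most $10\rho_0$.*

*Proof.* Recall that $x$ denotes the inputs held in $U$, and that $y$ includes all parameters. Put $p_v=\nabla_x\zeta_v$, $q_v=\nabla_y\zeta_v$ and $g_u=\nabla_xa_u$. Define the back-propagation signals by

$$e_u=1_{\{u\text{ in layer }L\}}+\sum_{(\theta,u,v)}\theta\delta_v,\qquad\delta_v=s_ve_v.$$

By Assumption 2, each $e_v$ is a nonzero polynomial in the parameters and the $s$-variables of later neurons. The second-order chain rule gives the mixed Hessian of $F_0$ as $M_1+M_0$, where

$$M_1=\sum_ve_vh_v\,p_vq_v^T,\qquad M_0=\sum_{(\theta,u,v)}\delta_v\,g_u\mathbf 1_\theta^T. \tag{13}$$

By Lemma 7, $\rho_0$ is the rank of this matrix when the leaves and all $a_v,s_v,h_v$ are indeterminates. The matrix $M_1$ is linear in $h$, and $M_0$ does not involve $h$. Setting $h=0$ gives $\operatorname{rank}M_0\le\rho_0$. Taking the top degree in $h$ of each minor gives $\operatorname{rank}M_1\le\rho_0$.

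*Step 1: separating the neurons.* By Lemma 3, some set $Q$ of neurons satisfies

$$\dim\operatorname{span}\{p_v:v\in Q\}+\dim\operatorname{span}\{q_v:v\notin Q\}\le\rho_0.$$

For each triple $(\theta,u,v)$, label the edge $u\to v$ by $\theta$ and the edge $\theta\to v$ by $a_u$. Edges with a common tail or head have different labels, and $p_v,q_v$ are path sums in this graph.

Apply Lemma 5 with $I$ the leaves in $x$ and $V$ the neurons. For $J$, attach a terminal to each $v\in Q$ by an edge with a new label. Then apply it with $I$ the leaves in $y$ and terminals attached to the neurons outside $Q$. After replacing terminals by their neurons, we obtain sets $S_1,S_2$ such that:

- $S_1$ meets every path from $x$ to $Q$;
- $S_2$ meets every path from $y$ to a neuron outside $Q$;
- $|S_1|+|S_2|\le2\rho_0$.

Put $S=S_1\cup S_2$. Let $\mathcal A_0$ be the set reachable from the sources in $U$ while avoiding $S$. Let $\mathcal B_0$ be the set reachable from the other sources while avoiding $S_2$. The neurons of $\mathcal A_0$ lie outside $Q$ and those of $\mathcal B_0$ lie in $Q$, so these sets are disjoint.

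*Step 2: separating the products.* The remaining conflicts come from triples $(\theta,u,v)$ with $\theta\in\mathcal B_0$ and $u\in\mathcal A_0$. In such a triple $v\in\mathcal B_0\cup S_2$, and hence $v\notin\mathcal A_0$.

Let $g'_u$ be the part of the path sum $g_u$ contributed by paths that avoid $S$. It vanishes unless $u\in\mathcal A_0$. Splitting every other path at its first vertex in $S$ shows that all the $g_u-g'_u$ lie in one space of dimension at most $|S|$. Restricting $M_0$ to the parameter columns in $\mathcal B_0$, we get

$$\operatorname{rank}\sum_{(\theta,u,v):\ \theta\in\mathcal B_0,\ u\in\mathcal A_0}\delta_v\,g'_u\mathbf 1_\theta^T\ \le\ \rho_0+|S|\ \le\ 3\rho_0. \tag{14}$$

This is the transpose of a path matrix. Take $I$ and $V$ to be the inputs and neurons in $\mathcal A_0$, and $J$ to be the parameters in $\mathcal B_0$. Keep the labeled edges within $I\cup V$, and add an edge $u\to\theta$ with label $\delta_v$ for each triple in (14). The condition on triples again makes the labels at a common tail or head distinct.

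The parameters, the $s_v$ with $v\in\mathcal A_0$, and the $\delta_v$ with $v\notin\mathcal A_0$ are algebraically independent. Indeed, the relations $s_v=\delta_v/e_v$ recover the other $s_v$ in reverse topological order. So this family generates the same field as $(\theta,s)$ and has the same cardinality.

Lemma 5 therefore gives a set $S_3$ of at most $6\rho_0$ vertices that meets every path from $I$ to $J$. Let $\mathcal A$ be the set reachable from the sources in $U$ while avoiding $S\cup S_3$, and put $\mathcal B=\mathcal B_0\setminus S_3$. No conflict remains.

The set $\partial\mathcal A$ lies in $S$ together with the non-parameters of $S_3$. The set $\partial\mathcal B$ lies in $S_2$ together with the parameters of $S_3$. The cost is at most $|S|+|S_2|+|S_3|\le10\rho_0$. ∎

**Lemma 9.** *The original network satisfies $C(U)\le421\rho_0$.*

*Proof.* Let $(\mathcal A,\mathcal B)$ be the least optimal split of the scalar reduced network. Its cost is $C_0\le10\rho_0$. Since it is unique, it is invariant under permutations of the channels of each layer. Each site thus lies wholly in $\mathcal A$, wholly in $\mathcal B$, or wholly outside both.

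No parameter lies in $\mathcal A$, since removing it would not increase the cost. Suppose that one entry of a matrix lies in $\mathcal B$. Then the source sites of that matrix lie outside $\mathcal A$, and by invariance its target sites lie wholly in $\mathcal B\cup\partial\mathcal B$. Any entry of the matrix outside $\mathcal B$ could be added to $\mathcal B$ at a saving, so the entire matrix already lies in $\mathcal B$.

We can therefore assign the sites and matrices of the original network in the same way. Since $k_l\le6m_l$, the dimension of a site grows by a factor of at most $6$, and that of a matrix by at most $36$.

Put $b_l$ in $\mathcal B$ if all matrices entering layer $l$ lie in $\mathcal B$. This creates no new boundary, because every site of the layer is the target of a triple. Otherwise leave $b_l$ outside both sets, and charge it to a matrix in $\partial\mathcal B$ from some layer $l'$ to layer $l$. Together they cost $k_l(k_{l'}+1)\le42\,m_lm_{l'}$.

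Finally, put $F$ in $\mathcal B$. This adds $1$ only if a site of layer $L$ lies in $\mathcal A$. In that case the site, or a matrix feeding it, lies in $\partial\mathcal B$, so $C_0\ge1$ and $\rho_0\ge1$. Hence $C(U)\le42C_0+\rho_0\le421\rho_0$. ∎

Lemmas 6 and 9 give $\rho(F)\ge C(U)/842$ and $\rho(\partial F/\partial b)\ge C(U)/421$. Both functions are analytic, so Lemma 2 proves Theorem 3. ∎
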